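# A Short Proof of the Hinging Hyperplanes Approximation Theorem

Claude

*Autonomous unpublished manuscript*

***Abstract*—Breiman showed that a function whose Fourier transform has a finite second absolute moment can be approximated by a sum of $K$ hinge functions with squared error of order $1/K$, in any dimension. We prove this, with a smaller constant, by one differentiation and one variance bound. The proof needs no convex hulls, no interpolation, and no explicit formula for the function as a mixture of hinges. A short proof of local convergence of the hinge finding algorithm is also given, under weaker assumptions than the original ones.**

***Index Terms*—Hinge functions, ReLU networks, dimension-free approximation, random sampling.**

## I. Introduction

A *hinge function* on $\mathbb{R}^M$ is the maximum or the minimum of two affine functions, which may coincide. The basic example is

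$$\max(u\cdot x,\ t),$$

with direction $u$ and knot $t$. A hinge function remains one when it is multiplied by a real number or when an affine function is added to it.

The main theorem of Breiman [3, Theorem 3] says that a sufficiently smooth $f$ is within squared distance $C/K$ of a sum of $K$ hinge functions. The usual proofs first exhibit $f$, less a specified affine function, as a mixture of hinges or a limit of mixtures. They then draw a sample from the mixture. Nearly all of the work is in the first part.

That part can be cut to a line. Because hinge functions absorb affine functions, we never need to know which affine function is left over. We can write down a random hinge function directly and check that its mean has the right slope, up to a constant.

Section II states the theorem and compares this argument with earlier ones. Section III treats Breiman's other general result, the hinge convergence theorem, and is independent of Section II. Section IV contains concluding remarks. The proofs are in Appendix A and rely on no result from the references. Appendix B has some refinements that the proofs do not need.

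The sampling argument is due to Maurey (see Pisier [10]). Bounds of this type entered function approximation through Jones [6] and Barron [2]. The closest earlier work, and the simplest earlier proof that we know, is that of Klusowski and Barron [7], [8]. For a textbook account see Bach [1]. For faster rates, with exponents that depend on $M$, see [8] and Siegel and Xu [14].

## II. Function Approximation with Random Hinges

### A. The Approximation Bound

Let $P$ be a probability measure on $\mathbb{R}^M$. Write $\|\cdot\|$ for the norm of $L^2(P)$ and $|\cdot|$ for Euclidean length. As in [3], the Fourier transform $\tilde f$ of the real function $f$ is normalized by

$$f(x)=\int e^{iw\cdot x}\tilde f(w)\,dw. \tag{2.1}$$

*Theorem 1:* Suppose that $P$ is supported in a ball of radius $R$ and that

$$c=\int |w|^2\,|\tilde f(w)|\,dw<\infty .$$

Then for every $K\ge1$ some hinge functions $h_1,\dots,h_K$ satisfy

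$$\Big\|f-\sum_1^K h_k\Big\|^2\le\frac{4R^4c^2}{K}.$$

This is Theorem 3 of [3], with the constant $(2R)^4$ divided by four. The proof is in Appendix A. It picks a Fourier component $\phi(u\cdot x)$ of $f$ at random, picks a knot $t$ uniformly, and uses the hinge function

$$g(x)=2R\,\phi''(t)\max(u\cdot x,\ t).$$

### B. Comparison with Earlier Proofs

Breiman subtracts the tangent plane of $f$ at the origin and places the remainder in the closed convex hull of a family of corrected sinusoids. He interpolates each sinusoid on a grid, separately on two half-lines, and controls the coefficients by a limit of second differences. This gives a second closed convex hull, to which he applies a lemma quoted from Barron.

Klusowski and Barron ([7, Theorem 6] and [8, proof of Theorem 2]) also subtract the tangent plane. They replace interpolation by the identity

$$e^{iz}-iz-1=-\int_0^a\big[(z-v)_+e^{iv}+(-z-v)_+e^{-iv}\big]\,dv,\qquad |z|\le a. \tag{2.2}$$

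This is rescaled and integrated against $\tilde f$, which represents the remainder by two families of hinges with opposite orientations. The weights are split into signs and magnitudes, and their total mass is bounded. After normalization they give a joint law for orientation, knot, and frequency, from which the sample is drawn.

Our proof keeps the final sampling step and shortens what comes before it.

1) The tangent plane is not subtracted, and the affine correction is never computed.
2) There is one family of hinges, so there is no orientation variable and no division into half-lines.
3) No identity such as (2.2) has to be found or verified. Its place is taken by the fact that $\max(s,t)$ has slope $1$ for $s>t$ and slope $0$ for $s<t$.
4) The sampling law is given at the outset, and its normalizing constant is the $c$ of the hypothesis.

The ingredients have precedents. Klusowski and Barron observe, after deriving their representation, that the knot can be sampled uniformly [8, Remark 2]. Savarese *et al.* [13] use the fact that a mixture of hinges on the line is determined, up to an affine function, by its second derivative. Our one computation, (A.1), is a differentiated form of Taylor's formula at $-R$, which is applied to ridge profiles in, for example, Li and Wang [9, Lemma 3.3]. The contribution here is the shorter route through these ideas.

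## III. Convergence to the Hinge

In this section $x=(1,x_1,\dots,x_M)$, and $P$ may have unbounded support. The function to be recovered is

$$h(x)=\max(\beta_+^*\cdot x,\ \beta_-^*\cdot x),$$

with hinge $\Delta^*=\beta^*_+-\beta^*_-$. A minimum is handled by changing the sign of $h$.

A trial hinge $\Delta$ divides the space into $S_+=\{\Delta\cdot x\ge0\}$ and $S_-=\{\Delta\cdot x<0\}$. Breiman's algorithm fits a hyperplane by least squares on each side,

$$\Gamma_\pm=\int_{S_\pm}xx^t\,dP,\qquad \beta_\pm=\Gamma_\pm^{-1}\int_{S_\pm}x\,h(x)\,dP,$$

and moves to $\Delta'=\beta_+-\beta_-$. Let $\Delta^{(k)}$ be the iterates, and write $\Gamma^*_\pm$ for the matrices belonging to $\Delta^*$.

*Theorem 2:* Suppose that $\int|x|^2dP<\infty$, that $P(\Delta^*\cdot x=0)=0$, and that $\Gamma_+^*$ and $\Gamma_-^*$ are nonsingular. Then $\Delta'$ is defined for $\Delta$ near $\Delta^*$, and

$$|\Delta'-\Delta^*|=o(|\Delta-\Delta^*|)\qquad\text{as }\Delta\to\Delta^*.$$

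In particular, there is a $\delta_0>0$ such that $|\Delta^{(0)}-\Delta^*|\le\delta_0$ implies $|\Delta^{(k)}-\Delta^*|\le2^{-k}\delta_0$ for all $k$.

This contains Theorem 1 of [3]. Finite second moments are needed there to define the algorithm. It is also understood there that both sides of $\Delta^*$ have positive probability, since otherwise the hinge cannot be identified. Condition b) of that theorem says that $P(|s|\le\alpha)=O(\alpha)$ for normalized linear functions $s$ (the inner inequality is misprinted as $\ge$). It implies that the hinge has probability zero. Condition c), a lower bound on eigenvalues over half-spaces, then makes $\Gamma_\pm^*$ nonsingular. Condition a), on fourth moments, is not needed.

As in [3], the proof in Appendix A rests on the fact that only points assigned to the wrong side cause error. One use of dominated convergence replaces the changes of coordinates, the fourth-moment estimates, and the two truncation arguments of the original.

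Pucar and Sjöberg [11] identified the algorithm as Newton's method, and our estimate has the usual form for a nonsmooth Newton iteration (Qi and Sun [12]). Inequality (A.2) is familiar in phase retrieval; see Waldspurger [15]. For the harder finite-sample problem see Ghosh *et al.* [4], and for superlinear convergence in a related model see Ghosh and Ramchandran [5].

## IV. Conclusion

The Fourier transform plays a small part in Theorem 1. It serves only to write $f$ as an average of functions $\phi(u\cdot x)$ with $|u|=1$ and $|\phi''|\le c$. Up to an affine function, each of these is the mean of one bounded hinge function with a uniform knot. The factor $1/K$ then comes from the variance of a sample mean, and the dimension enters at no point.

## Appendix A
## Proofs

*Proof of Theorem 1:* Translation does not change $|\tilde f|$, so take the ball to be $B=\{|x|\le R\}$. The cases $c=0$ and $R=0$ are trivial. Draw $w$ from the density $q(w)=|w|^2|\tilde f(w)|/c$ and, independently, $t$ uniformly from $[-R,R]$. Put $u=w/|w|$ and

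$$\phi(s)=\frac{\operatorname{Re}\big(e^{i|w|s}\tilde f(w)\big)}{q(w)},\qquad g(x)=2R\,\phi''(t)\max(u\cdot x,\ t).$$

Then $E\phi(u\cdot x)=f(x)$ by (2.1). Also $|\phi''|\le c$, so $|g|\le 2R^2c$ on $B$.

Fix $w$. As a function of $s$, $\max(s,t)$ has slope $1$ for $s>t$ and slope $0$ for $s<t$. Hence, for $|s|<R$,

$$\frac{d}{ds}\Big[\phi(s)-\int_{-R}^{R}\phi''(t)\max(s,t)\,dt\Big]=\phi'(s)-\int_{-R}^{s}\phi''(t)\,dt=\phi'(-R). \tag{A.1}$$

So the bracket is affine in $s$ on $[-R,R]$. Set $s=u\cdot x$ and average over $w$. An average of affine functions is affine, so $f-Eg$ agrees on $B$ with an affine function $l$.

Take independent copies $g_1,\dots,g_K$ of $g$, and form the hinge functions $h_k=(l+g_k)/K$. At each $x\in B$ their sum has mean $f(x)$ and variance at most $(2R^2c)^2/K$. Integrating with respect to $P$ gives

$$E\,\Big\|f-\sum_1^K h_k\Big\|^2\le\frac{4R^4c^2}{K},$$

and some outcome is no larger than the expectation. □

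*Proof of Theorem 2:* Let $\delta=|\Delta-\Delta^*|$. Call $x$ *misplaced* if $\Delta$ and $\Delta^*$ assign it to different sides. At such a point,

$$|\Delta^*\cdot x|\le|(\Delta-\Delta^*)\cdot x|\le\delta|x|. \tag{A.2}$$

The integral of $|x|^2$ over the misplaced points is therefore at most

$$\epsilon(\delta)=\int_{\{|\Delta^*\cdot x|\le\delta|x|\}}|x|^2\,dP.$$

Since $P(\Delta^*\cdot x=0)=0$, dominated convergence gives $\epsilon(\delta)\downarrow0$ as $\delta\downarrow0$.

Let $\lambda>0$ be a lower bound for the eigenvalues of $\Gamma^*_+$ and $\Gamma^*_-$. Only misplaced points contribute to $\Gamma_\pm-\Gamma^*_\pm$, so the eigenvalues of $\Gamma_\pm$ are at least $\lambda-\epsilon(\delta)$. When this is positive, $\beta_\pm$ is defined and

$$\Gamma_\pm(\beta_\pm-\beta_\pm^*)=\int_{S_\pm}x\,\big(h(x)-\beta^*_\pm\cdot x\big)\,dP.$$

Again only misplaced points contribute, and at those points $|h(x)-\beta_\pm^*\cdot x|=|\Delta^*\cdot x|\le\delta|x|$. The right side thus has length at most $\delta\epsilon(\delta)$. Adding the errors from the two sides,

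$$|\Delta'-\Delta^*|\le\frac{2\epsilon(\delta)}{\lambda-\epsilon(\delta)}\,\delta=o(\delta).$$

Choose $\delta_0>0$ with $\epsilon(\delta_0)\le\lambda/5$. For $\delta\le\delta_0$ the fraction is at most $1/2$, and the last assertion follows by induction. □

## Appendix B
## Refinements of Theorem 1

### *A Smaller Constant*

Subtracting a random affine function with bounded coefficients from $g$ only changes $l$. So we may subtract from $\max(s,t)$ its chord over $-R\le s\le R$. With $s=u\cdot x$, the hinge function becomes

$$g(x)=-\phi''(t)\,\big(R-\max(s,t)\big)\big(R+\min(s,t)\big).$$

For fixed $w$ and $x\in B$, its mean square over $t$ is at most

$$\frac{c^2}{2R}\cdot\frac{(R-s)^2(R+s)^3+(R+s)^2(R-s)^3}{3}=\frac{c^2(R^2-s^2)^2}{3}\le\frac{R^4c^2}{3}.$$

Theorem 1 therefore holds with the bound $R^4c^2/(3K)$, which is $1/48$ of the bound in [3].

### *Other Forms of the Hypothesis*

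The proof in [3] starts from the formula

$$f(x)=f(0)+x\cdot\nabla f(0)+\operatorname{Re}\int\big(e^{iw\cdot x}-iw\cdot x-1\big)\tilde f(w)\,dw,$$

which makes sense when $c<\infty$ even if $\tilde f$ is not integrable at the origin. To assume only this, replace $e^{i|w|s}$ by $e^{i|w|s}-i|w|s-1$ in the definition of $\phi$. Then $\phi''$ and $g$ are unchanged, $f(x)-E\phi(u\cdot x)$ is affine, and the proof goes through as written.

Finally, the ball is used only as a convex set on which $|u\cdot x|\le R$. The proof thus applies with any norm on $x$ and the dual norm on $w$. This includes the cube and the $\ell^1$ norm used in [7], [8].

## References

[1] F. Bach, *Learning Theory from First Principles*. Cambridge, MA: MIT Press, 2024, ch. 9.

[2] A. R. Barron, "Universal approximation bounds for superpositions of a sigmoidal function," *IEEE Trans. Inform. Theory*, vol. 39, no. 3, pp. 930–945, 1993.

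[3] L. Breiman, "Hinging hyperplanes for regression, classification, and function approximation," *IEEE Trans. Inform. Theory*, vol. 39, no. 3, pp. 999–1013, 1993.

[4] A. Ghosh, A. Pananjady, A. Guntuboyina, and K. Ramchandran, "Max-affine regression: Provable, tractable, and near-optimal statistical estimation," arXiv:1906.09255, 2019.

[5] A. Ghosh and K. Ramchandran, "Alternating minimization converges super-linearly for mixed linear regression," arXiv:2004.10914, 2020.

[6] L. K. Jones, "A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training," *Ann. Statist.*, vol. 20, no. 1, pp. 608–613, 1992.

[7] J. M. Klusowski and A. R. Barron, "Risk bounds for high-dimensional ridge function combinations including neural networks," arXiv:1607.01434, 2016.

[8] ——, "Approximation by combinations of ReLU and squared ReLU ridge functions with $\ell^1$ and $\ell^0$ controls," *IEEE Trans. Inform. Theory*, vol. 64, no. 12, pp. 7649–7656, 2018; arXiv:1607.07819.

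[9] Y. Li and Y. Wang, "Sharp embeddings between quasi-Banach Besov spaces and shallow ReLU variation spaces," arXiv:2609.00680, 2026.

[10] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, exp. no. 5, 1980–1981.

[11] P. Pucar and J. Sjöberg, "On the hinge-finding algorithm for hinging hyperplanes," *IEEE Trans. Inform. Theory*, vol. 44, no. 3, pp. 1310–1319, 1998.

[12] L. Qi and J. Sun, "A nonsmooth version of Newton's method," *Math. Programming*, vol. 58, pp. 353–367, 1993.

[13] P. Savarese, I. Evron, D. Soudry, and N. Srebro, "How do infinite width bounded norm networks look in function space?" in *Proc. Conf. Learning Theory*, 2019.

[14] J. W. Siegel and J. Xu, "Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks," *Found. Comput. Math.*, vol. 24, pp. 481–537, 2024.

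[15] I. Waldspurger, "Phase retrieval with random Gaussian sensing vectors by alternating projections," *IEEE Trans. Inform. Theory*, vol. 64, no. 5, pp. 3301–3312, 2018.
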